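# Equilibria of the Budget Allocation Game: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budget allocation game, advertisers spread their budgets over media channels, and each customer examines the advertisers in a random order. Maehara, Yabe, and Kawarabayashi proved that this game has a potential, that its price of anarchy is at most 2, and that its price of stability with $n$ advertisers is at most $\min\{H_n,2\}$.

We derive the whole theorem from two properties of the random order. First, exchanging the names of two advertisers preserves its distribution, which gives the potential. Second, each advertiser comes first with probability $1/n$. Combined with a known union bound argument, this bounds both prices by the best possible constant $2-1/n$. The proof uses no submodularity, integration, or counting of permutations, and it relies on no external theorem.

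## 1. Introduction

### 1.1. Background

An *advertiser* reaches *customers* through *media channels* and must decide how much to spend on each channel. Alon et al. (2012) formulated this decision as an optimization problem on a bipartite graph. Maehara, Yabe, and Kawarabayashi (2015) extended it to a game among $n$ competing advertisers. Their main theorem says that this market has a pure Nash equilibrium, and that every such equilibrium activates at least half of the optimal expected number of customers.

### 1.2. Motivation

The original proof has three separate parts. The coefficients of the potential are found by counting permutations. The price of anarchy is bounded by extending the utility games of Vetta (2002) to the integer lattice. The hypotheses of this extension are then checked with a theorem of Topkis (1998) and an integral formula. The price of stability needs a second integral formula and two monotonicity arguments.

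The simplest earlier approach that we know is due to Öz et al. (2026), who analyze a closely related coverage game. Applied to the present game, it requires a reformulation by equal splitting, a harmonic potential, a union bound, and a further argument for the factor $H_n$. Our aim is to keep only the union bound and to obtain the rest directly from the random order.

### 1.3. Contribution

We prove the main theorem of Maehara et al. (2015), stated as Theorem 1 below, in two independent steps.

- We obtain the potential by exchanging the names of two players. No candidate has to be guessed or verified by calculation, and the explicit formula follows in one line (Section 4).
- We obtain both efficiency bounds from one inequality. It gives the exact worst-case constant $2-1/n$, so the price of stability needs no argument of its own (Section 5).

The same two steps also give the convergence and efficiency guarantees for approximate equilibria (Section 6).

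The saving over the original proof is large. The saving over the approach of Öz et al. is smaller and concerns the theorem as a whole. For the factor 2 taken alone, our argument is essentially theirs and is no shorter. Section 8 gives a step-by-step comparison and the sources of the ideas.

The propositions are proved in Appendix A.

## 2. Notation

Write $[n]=\{1,\dots,n\}$ and $H_n=1+1/2+\cdots+1/n$. Player $i\in[n]$ has a finite nonempty strategy set $\mathcal D_i$ and a utility $f_i$ on $\mathcal D=\mathcal D_1\times\cdots\times\mathcal D_n$. Replacing the $i$-th entry of a vector $x$ by $y_i$ gives the vector $(y_i,x_{-i})$.

We call $x\in\mathcal D$ a (pure) *Nash equilibrium* if $f_i(x)\ge f_i(y_i,x_{-i})$ for all $i$ and all $y_i\in\mathcal D_i$. We call $\Phi:\mathcal D\to\mathbb R$ a *potential* (Monderer & Shapley, 1996) if
$$f_i(y_i,x_{-i})-f_i(x)=\Phi(y_i,x_{-i})-\Phi(x)$$
for all $i$, $x$, and $y_i$. Equivalently, for each $i$, the difference $\Phi-f_i$ does not depend on $x_i$.

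## 3. Budget allocation game

We recall the model of Maehara et al. (2015). A bipartite graph $(S\cup T,E)$ joins channels $S$ to a nonempty set $T$ of customers. Player $i$ has a budget $B_i$, costs $w_i(s)$, and capacities $c_i(s)$, all nonnegative integers. The available strategies are
$$\mathcal D_i=\Big\{x_i\in\mathbb Z^S:\ 0\le x_i\le c_i,\ \sum_{s\in S}w_i(s)x_i(s)\le B_i\Big\}.$$
Given edge probabilities $p_i:E\to[0,1]$, an attempt by player $i$ on customer $t$ succeeds with probability
$$P_i(x_i,t)=1-\prod_{s:(s,t)\in E}(1-p_i(s,t))^{x_i(s)}. \tag{1}$$
For each customer, the players make independent attempts in a uniformly random order $\sigma$. The first player to succeed *activates* the customer. The utility $f_i$ is the expected number of customers activated by $i$, and the *social utility* is $F=\sum_i f_i$.

To write these quantities explicitly, consider one customer with success probabilities $a\in[0,1]^n$. Let $j\prec_\sigma i$ mean that $j$ precedes $i$, and put
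$$r_i(a)=\mathbb E_\sigma\prod_{j\prec_\sigma i}(1-a_j),\qquad u_i(a)=a_i\,r_i(a). \tag{2}$$
Thus $r_i(a)$ is the probability that player $i$ gets a turn, and $u_i(a)$ is the probability that $i$ activates the customer. Note that $r_i$ does not involve $a_i$. In any order, exactly one player activates the customer unless all attempts fail. Hence
$$U(a):=\sum_{i=1}^n u_i(a)=1-\prod_{j=1}^n(1-a_j). \tag{3}$$
With $P(x,t)=(P_i(x_i,t))_{i\in[n]}$, we have
$$f_i(x)=\sum_{t\in T}u_i(P(x,t)),\qquad F(x)=\sum_{t\in T}U(P(x,t)). \tag{4}$$

Throughout, $x^*$ denotes a maximizer of $F$. We prove the following result.

**Theorem 1** (Maehara et al., 2015). *Every budget allocation game has the following properties.*

*(a) It has a pure Nash equilibrium, and it has the potential*
$$\Phi(x)=\sum_{t\in T}\ \sum_{\emptyset\ne I\subseteq[n]}\frac{(-1)^{|I|-1}}{|I|}\prod_{i\in I}P_i(x_i,t). \tag{5}$$

*(b) Every Nash equilibrium $x$ satisfies $F(x^*)\le 2F(x)$.*

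*(c) Some Nash equilibrium $x$ satisfies $F(x^*)\le\min\{H_n,2\}\,F(x)$.*

The theorem collects their Propositions 2 and 7 and Corollaries 3 and 6. Their Proposition 7 is printed with a maximum. We use the stronger form with a minimum, which they announce and prove.

## 4. Existence of pure Nash equilibria

For two players, (2) reads
$$u_1=a_1-\tfrac12a_1a_2,\qquad u_2=a_2-\tfrac12a_1a_2.$$
The term involving both players is the same in both utilities. Listing each term once therefore gives a potential, $a_1+a_2-\frac12a_1a_2$. Symmetry forces the same agreement for every term and every $n$.

**Proposition 2.** *The function (5) is a potential.*

At a maximizer of a potential, no player gains by deviating. Since $\mathcal D$ is finite, this completes Theorem 1(a).

**Corollary 3.** *A pure Nash equilibrium exists.*

## 5. Quality of Nash equilibrium

A player misses a turn only if that player is not first and somebody activates the customer. This observation gives the following *smoothness* inequality, in the terminology of Roughgarden (2015).

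**Proposition 4.** *For all $x,y\in\mathcal D$,*
$$\sum_{i=1}^n f_i(y_i,x_{-i})\ \ge\ F(y)-\Big(1-\frac1n\Big)F(x).$$

**Price of Anarchy.** This is the largest ratio $F(x^*)/F(x)$ over Nash equilibria $x$, where $0/0$ is read as 1. Take $y=x^*$ in Proposition 4. At an equilibrium $x$, the left side is at most $\sum_i f_i(x)=F(x)$. Rearranging gives a stronger form of Theorem 1(b).

**Corollary 5.** *Every Nash equilibrium $x$ satisfies $F(x^*)\le(2-1/n)F(x)$.*

**Price of Stability.** This is the smallest such ratio. Each of the last $n-1$ terms of $H_n$ is at least $1/n$, so $2-1/n\le\min\{H_n,2\}$. Corollaries 3 and 5 therefore give Theorem 1(c), which in fact holds at every equilibrium.

Maehara et al. used the following instance to show tightness as $n\to\infty$. It matches Corollary 5 for each $n$.

**Example 6** (Maehara et al., 2015, Example 8). Let $S=T=[n]$ and $E=\{(j,j):j\in[n]\}$, with all budgets, costs, and capacities equal to 1. Fix $0<\delta<1/n$. Set $p_i(1,1)=1$ for all $i$ and $p_i(i,i)=1/n-\delta$ for $i\ge2$. All other probabilities are zero.

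Channel 1 pays at least $1/n$ whatever the opponents do, and every other strategy pays less than $1/n$. In the unique equilibrium, all players therefore use channel 1, and $F=1$. Assigning each player $i$ to channel $i$ gives $F=2-1/n-(n-1)\delta$. Both prices thus tend to $2-1/n$ as $\delta\to0$.

## 6. Approximate Nash equilibrium

Let $0<\eta\le1$ and $\epsilon\ge0$. We call $x$ an *$(\eta,\epsilon)$-approximate Nash equilibrium* if $f_i(x)\ge\eta f_i(y_i,x_{-i})-\epsilon$ for all $i$ and all $y_i\in\mathcal D_i$.

In one round of the *approximate best response dynamics*, each player $i$ in turn finds a strategy $y_i$ that earns at least $\eta$ times the best response value. The player adopts $y_i$ if the gain exceeds $\epsilon$. The process stops after a round with no change.

**Proposition 7.** *For $\epsilon>0$, the dynamics makes fewer than $|T|H_n/\epsilon$ changes. It stops within $\lceil |T|H_n/\epsilon\rceil$ rounds at an $(\eta,\epsilon)$-approximate Nash equilibrium.*

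**Proposition 8.** *Every $(\eta,\epsilon)$-approximate Nash equilibrium $x$ satisfies*
$$F(x^*)\le\Big(1+\frac1\eta-\frac1n\Big)F(x)+\frac{\epsilon n}{\eta}.$$

These correspond to Propositions 9 and 11 of Maehara et al. (2015). The second improves their coefficient by $1/n$.

## 7. Extension of the model

The proofs never use the form of (1). They apply to arbitrary functions $P_i:\mathcal D_i\times T\to[0,1]$ on arbitrary finite strategy sets. In particular, they cover the monotone submodular, component-wise concave functions of Maehara et al. (2015, Section 9).

The proof of Proposition 4 also applies to any fixed distribution on orders. If every player is first with probability at least $\theta\ge0$, it goes through with $\theta$ in place of $1/n$. Every equilibrium then satisfies $F(x^*)\le(2-\theta)F(x)$. We make no claim that a pure equilibrium exists in this setting.

## 8. Related work

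Avigdor-Elgrabli et al. (2015) applied utility games on the integer lattice to a more general influence model. Sessa, Kamgarpour, and Krause (2019) treated continuous budgets and refined the factor 2 by a curvature parameter. Both works rely on submodularity of the social utility. Their methods, like the general lattice theorem of Maehara et al., apply to games that our argument does not cover.

Kleinberg and Oren (2011) studied games in which a reward is split equally among the players who succeed. The work closest to ours is by Öz et al. (2026), who analyze this rule for block builders receiving transactions at random. A proof of Theorem 1 along their lines has five steps.

1. Introduce independent success indicators, and show that the random order amounts to an equal split among the $K$ successful players.
2. Verify that $\mathbb E[H_K]$, an averaged form of the potential of Rosenthal (1973), has the correct increments.
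3. Convert this potential to (5) by a binomial identity for harmonic numbers.
4. Bound each deviation payoff from below by the value that the deviator covers alone, and apply a union bound to get the factor 2.
5. Prove $F\le\Phi\le H_nF$ and evaluate at a maximizer of $\Phi$, following Anshelevich et al. (2008).

Steps 2 and 4 are their Proposition 1 and Lemma 6, and the other steps are routine. Our proof replaces steps 1–3 by one symmetry argument. It keeps step 4, treating separately the orders in which the deviator is first. This makes step 5 unnecessary.

The ingredients have clear precedents. Determining a coefficient from symmetry and the total payoff is the argument by which Shapley (1953) characterized his value. Formula (5) is an instance of the potential of Hart and Mas-Colell (1989), and the construction of a potential from terms shared by groups of players is due to Ui (2000). Maehara et al. also work with monomials, but they learn that the coefficients agree only after computing them.

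We do not claim the constant $2-1/n$, or the device of setting aside a $1/n$ share, as new. The constant is known for covering games (Gairing, 2009) and for games with Shapley utilities (Augustine et al., 2010; Marden & Roughgarden, 2014; Ben-Porat & Tennenholtz, 2017). Nakajima (2026) obtains the smoothness parameters of Proposition 4 for an equal-split search game.

## 9. Conclusion

We have proved the main theorem on budget allocation games from one symmetry argument and one inequality, each concerning a single customer. The proof gives the exact worst-case efficiency for every number of advertisers. The efficiency argument survives for non-uniform orders, whereas the symmetry argument does not. The existence question that Maehara et al. raised for such orders therefore needs a different method.

## A. Proofs omitted in the body

Theorem 1 needs only the first two proofs.

*Proof of Proposition 2.* By (2), the polynomial $u_i$ is a linear combination of the monomials $a_I=\prod_{k\in I}a_k$ with $i\in I$. Let $i,j\in I$. Exchanging the variables $a_i$ and $a_j$ fixes $a_I$, and it turns $u_i$ into $u_j$ because the order is uniform. Hence $a_I$ has the same coefficient $\alpha_I$ in every $u_i$ with $i\in I$.

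Put $\varphi=\sum_{I\ne\emptyset}\alpha_Ia_I$. Then $\varphi-u_i$ does not involve $a_i$. By (4), the function $\sum_t\varphi(P(x,t))$ is a potential.

Finally, comparing the coefficients of $a_I$ in (3) gives $|I|\,\alpha_I=(-1)^{|I|-1}$. This potential is therefore (5). □

*Proof of Proposition 4.* Fix a customer $t$, and put $a=P(x,t)$, $b=P(y,t)$, and $\mu=1-1/n$. The product in (2) equals 1 when $i$ is first, which happens with probability $1-\mu$. In every other order it is at least $\prod_{j=1}^n(1-a_j)=1-U(a)$. Hence
$$r_i(a)\ge1-\mu U(a)\ge0.$$
We also have the union bound $\sum_i b_i\ge\sum_i u_i(b)=U(b)$. Since $r_i$ does not involve $a_i$ and $U(b)\le1$,
$$\sum_i u_i(b_i,a_{-i})=\sum_i b_i\,r_i(a)\ \ge\ U(b)\big(1-\mu U(a)\big)\ \ge\ U(b)-\mu U(a).$$
Summing over $t$ and using (4) proves the claim. □

*Proof of Proposition 7.* Let $\varphi$ be as in the proof of Proposition 2. On $[0,1]^n$ it is affine in each $a_i$ with slope $r_i\ge0$, so
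$$0=\varphi(0,\dots,0)\le\varphi(a)\le\varphi(1,\dots,1).$$
Starting from zero, raise $a_1,\dots,a_n$ to 1 one at a time. At step $k$, the slope $r_k$ is the probability that $k$ precedes all of $1,\dots,k-1$, which is $1/k$. Thus $\varphi(1,\dots,1)=H_n$, and $0\le\Phi\le|T|H_n$.

Each change of strategy raises $\Phi$ by more than $\epsilon$, so there are fewer than $|T|H_n/\epsilon$ changes. Every round but the last contains a change, which gives the bound on rounds. In the last round, each player $i$ rejects the proposed strategy $y_i$. Therefore
$$f_i(x)\ge f_i(y_i,x_{-i})-\epsilon\ge\eta\max_{z_i\in\mathcal D_i}f_i(z_i,x_{-i})-\epsilon.\qquad□$$

*Proof of Proposition 8.* Sum the approximate equilibrium conditions with $y_i=x_i^*$, and apply Proposition 4:
$$F(x)+n\epsilon\ \ge\ \eta\sum_i f_i(x_i^*,x_{-i})\ \ge\ \eta F(x^*)-\eta\Big(1-\frac1n\Big)F(x).$$
Dividing by $\eta$ and rearranging gives the claim. □
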